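# An Efficiency Bound and a Four-Bandwidth Rule for the Fuzzy Regression Discontinuity Design under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest effect that a uniformly valid one-sided test can detect with given worst-case power in the fuzzy regression discontinuity design is derived, with its exact asymptotic constant, and a feasible test attains it. The first stage may be strong or weak. The model has a continuous assignment variable, a nonsingular conditional covariance of outcome and treatment, and known bounds on second derivatives. With separate bounds for the two conditional means and a nonzero hypothesized effect, the standard practice of smoothing outcome and treatment with the same weights is efficient only on a knife edge. Its efficiency can be arbitrarily close to zero, and so can that of a separate bandwidth for each of the four conditional means. Local linear regressions of two uncorrelated combinations of outcome and treatment on each side of the cut-off always come within 15 percent of the smallest detectable effect.

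## 1 Introduction

Since Hahn, Todd and van der Klaauw (2001), the effect in a fuzzy regression discontinuity (FRD) design has been estimated by dividing the jump in the outcome by the jump in the treatment. Four boundary values enter this ratio, and each is usually estimated by local linear regression (LLR). Imbens and Kalyanaraman (2012) use one bandwidth for all four. Arai and Ichimura (2016) (hereafter AI), extending their work on the sharp design (Arai and Ichimura, 2018), use one on each side of the cut-off. They point out that the problem calls for four bandwidths, and they tie the outcome to the treatment to simplify it. The bias-aware procedures of Armstrong and Kolesár (2020) and Noack and Rothe (2024) also give the outcome and the treatment the same weights. Such *shared weights* produce a just-identified instrumental variables estimator, which suggests that nothing is lost.

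This paper shows that something is lost, and how to recover it. We assume known bounds on second derivatives, a continuous assignment variable and a nonsingular conditional covariance matrix. In this model we find the asymptotic maximin power envelope over all one-sided tests, for strong and weak first stages, and a feasible test that reaches any prescribed point of it. We give a necessary and sufficient condition for shared weights to be efficient, and their exact worst-case efficiency over separate curvature bounds. Four bandwidths for the four conditional means can also be arbitrarily inefficient. Four bandwidths suffice, up to 15 percent in the detectable effect, once they are applied to the right linear combinations of outcome and treatment.

The closest earlier work is the theory of Donoho (1994) and Armstrong and Kolesár (2018) for linear functionals in Gaussian models with known covariance. Lemma 3 below is their duality argument. We also borrow the rescaling argument of Donoho and Low (1992), the choice of weights by convex programming from Imbens and Wager (2019), and, from Noack and Rothe (2024), the inversion of bias-aware tests in the manner of Anderson and Rubin (1949). The lower bound tilts the error distribution in the spirit of Chamberlain (1987). The gain from correlated errors is a relative of that in Zellner (1962). Mammen and Park (1997) study two bandwidths for a different ratio. To our knowledge, the FRD bound for a binary treatment with unknown error distribution and the comparisons in Theorems 2 and 3 are new.

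## 2 Bandwidth Selection for the FRD Design

We observe i.i.d. copies of $(Z,X)$, where $Z=(Y,D)^\top$ holds the outcome and the binary treatment. The assignment variable $X\in[-1,1]$ has density $f$, and the cut-off is zero. The sides are indexed by $j=+,-$, also read as $\pm1$. Write

$$m(x)=E[Z\mid X=x],\qquad \Sigma(x)=\operatorname{Var}(Z\mid X=x),\qquad J=(J_Y,J_D)^\top=m(0+)-m(0-).$$

The parameter of interest is $\tau=J_Y/J_D$.

For a hypothesized value $t$, put $a=(1,-t)^\top$ and $U=a^\top Z=Y-tD$. Since $a^\top J=J_D(\tau-t)$, we test $a^\top J=0$ against $a^\top J>0$. The opposite alternative is symmetric. Neither the size nor the sign of $J_D$ is restricted. The distribution may change with $n$, which covers weak first stages and expresses uniformity. We usually suppress this dependence.

**Assumption 1.** On side $j$, $m'$ is absolutely continuous and $m''(x)\in\mathcal K_j$ almost everywhere. The set $\mathcal K_j\subset\mathbb R^2$ is known, compact, convex and symmetric about zero, and has nonempty interior.

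**Assumption 2.** (i) $E[|Z|^4\mid X=x]$ is bounded uniformly in $x$ and $n$. (ii) There are numbers $f_j>0$ and positive definite matrices $\Sigma_j$ such that $f(x_n)\to f_j$ and $\Sigma(x_n)\to\Sigma_j$ whenever $x_n\to0$ on side $j$.

A sequence of distributions satisfying both assumptions is called *regular*. The limits $f_j$ and $\Sigma_j$ are unknown. As in AI, only the density and conditional moments are restricted, and one-sided noncompliance is excluded.

Define $S_j=\Sigma_j/f_j$ and the norm $\|b\|_j=\max_{\mu\in\mathcal K_j}b^\top\mu$. The leading case is the *rectangle*

$$|m_Y''|\le M_Y,\qquad |m_D''|\le M_D,$$

used by Noack and Rothe (2024). There $\|a\|_j=M_Y+|t|M_D$. The constants may differ between the sides.

### 2.1 Optimal Weights and the Efficiency Bound

Let $I_j$ index the observations used on side $j$. We give each a vector weight $\omega_i\in\mathbb R^2$, subject to

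$$\sum_{i\in I_j}\omega_i=a,\qquad \sum_{i\in I_j}|X_i|\,\omega_i=0\qquad(j=+,-),\tag{1}$$

and estimate $a^\top J$ by $\hat L=\sum_j j\sum_{i\in I_j}\omega_i^\top Z_i$. By Taylor's formula, the conditional bias is

$$\sum_j j\int_0^1\Big(\sum_{i\in I_j}(|X_i|-s)_+\,\omega_i\Big)^{\!\top}m''(js)\,ds .$$

Its largest absolute value under Assumption 1 is

$$B_n=\sum_j\int_0^1\Big\|\sum_{i\in I_j}(|X_i|-s)_+\,\omega_i\Big\|_j\,ds.\tag{2}$$

A *kernel* is a pair $w=(w_+,w_-)$ of bounded, measurable, compactly supported functions $w_j:[0,\infty)\to\mathbb R^2$ with $\int w_j=a$ and $\int u\,w_j(u)\,du=0$. Put

$$W_j(s)=\int(u-s)_+w_j(u)\,du,\qquad B_j=\int_0^\infty\|W_j(s)\|_j\,ds,\qquad V_j=\int_0^\infty w_j^\top S_jw_j,$$

and let $B=B_++B_-$ and $V=V_++V_-$.

Throughout, $h=n^{-1/5}$. Weights *follow* $w$ if two conditions hold. First, with probability tending to one they satisfy (1) and vanish for $|X_i|$ beyond a fixed multiple of $h$. Second, $\max_{i\in I_j}|nhf_j\omega_i-w_j(|X_i|/h)|\to_p0$ for each $j$.

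**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Every kernel is followed by some weights that depend on the data only through $X_1,\dots,X_n$. For any such weights,*

$$n^{2/5}B_n\to_pB,\qquad n^{4/5}\operatorname{Var}(\hat L\mid X_1,\dots,X_n)\to_pV.$$

Replacing $w(u)$ by $w(u/\theta)/\theta$ turns $(B,V)$ into $(\theta^2B,V/\theta)$. It leaves the *index* $\sqrt B\,V$ unchanged. At the best $\theta$, the worst-case asymptotic mean squared error (AMSE) of $\hat L$ is $\frac54\,4^{1/5}(\sqrt B\,V/n)^{4/5}$.

The index governs testing too. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, fix $\beta\in(0,1-\alpha)$, and put $z=z_\alpha+z_\beta>0$. Consider the test that rejects when $\hat L$ exceeds $B_n$ by $z_\alpha$ standard errors. In the normal approximation, its worst-case power is $1-\beta$ at $a^\top J=n^{-2/5}(2B+z\sqrt V)$, and

$$\min_{\theta>0}\big\{2\theta^2B+z\sqrt{V/\theta}\big\}=\tfrac54(8z^4)^{1/5}(\sqrt B\,V)^{2/5}.\tag{3}$$

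Under either criterion, the sample size needed for a given accuracy is proportional to the index.

**Definition 1.** The *efficiency bound* is $\mathcal V=\inf_w\sqrt B\,V$. The *efficiency* of a family of kernels is $\mathcal V$ divided by the infimum of the index over that family. The bound $\mathcal V_j=\inf_{w_j}\sqrt{B_j}\,V_j$ and the efficiency on side $j$ are defined in the same way.

For nonnegative numbers $B_l,V_l$, Hölder's inequality gives

$$\Big\{\sum_l(\sqrt{B_l}\,V_l)^{2/3}\Big\}^{3/2}\le\Big(\sum_lB_l\Big)^{1/2}\sum_lV_l,\tag{4}$$

with equality when $B_l/V_l$ does not depend on $l$. Rescaling each side arranges equality, so

$$\mathcal V^{2/3}=\mathcal V_+^{2/3}+\mathcal V_-^{2/3}.$$

Likewise, for a family that allows each side to be chosen and rescaled separately, the overall efficiency lies between the two side efficiencies. It equals one only if both do.

The first theorem shows that $\mathcal V$ limits all tests, including nonlinear ones that use the full distribution of $(Y,D)$. Define

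$$d(\delta)=\Big(\frac{4\delta}{5}\Big)^{5/4}(8\mathcal V^2)^{-1/4},\qquad \delta^*=\tfrac54(8z^4)^{1/5}\mathcal V^{2/5},$$

so that $d(\delta^*)=z$.

**Theorem 1.** *Let $P$ be a fixed distribution satisfying Assumptions 1 and 2, with $a^\top J(P)=0$ and with the eigenvalues of $\Sigma(x)$ bounded away from zero on $[-1,1]$. Let $J_n\to J(P)$ and $n^{2/5}a^\top J_n\to\delta>0$.*

*For every $\varepsilon>0$ there are regular sequences $P_n^0$ and $P_n^1$, whose densities relative to $P$ tend to one uniformly, such that $a^\top J(P_n^0)=0$, $J(P_n^1)=J_n$, and the following holds. Any tests whose rejection probability under $P_n^0$ has upper limit at most $\alpha$ have power under $P_n^1$ with upper limit at most*

$$\Phi\big(d(\delta)-z_\alpha\big)+\varepsilon.$$

Hence no uniformly valid test has worst-case power $1-\beta$ when $\delta<\delta^*$. Taking $J_D(P)\ne0$ gives local alternatives with a strong first stage. Taking $J(P)=0$ and $J_n=\pi n^{-2/5}(\tau,1)^\top$ gives a weak first stage and a fixed alternative, with $\delta=\pi(\tau-t)$. The envelope is the same in both cases.

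The criterion is uniform over $\mathcal K_j$. The bound therefore does not conflict with the faster pointwise rate that AI obtain under extra smoothness when the curvatures have the same sign.

### 2.2 One, Two or Four Bandwidths

A *scalar kernel* is a bounded, measurable, compactly supported $k:[0,\infty)\to\mathbb R$ with $\int k=1$ and $\int uk(u)\,du=0$. Put

$$k_\theta(u)=\frac{k(u/\theta)}{\theta},\qquad B_0(k)=\int_0^\infty\Big|\int(u-s)_+k(u)\,du\Big|\,ds,\qquad V_0(k)=\int k^2,$$

and let $c_0=\inf_k\sqrt{B_0(k)}\,V_0(k)$.

LLR with triangular weights corresponds to $k^T(u)=6(1-u)(1-2u)$ on $[0,1]$. Its index is $c_T=24/(5\sqrt{20})$. The scalar problem is well understood (Gao, 2018; Armstrong and Kolesár, 2020), and we need only the following.

**Lemma 2.** *$1.0713<c_0\le c_T<1.0734$.*

Shared weights are kernels of the form $w_j=ak_j$ with $k_j$ scalar. They include the one- and two-bandwidth estimators of the Introduction. Their smallest index on side $j$ is $c_0g_j(a)$, where

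$$g_j(b)=\|b\|_j^{1/2}\;b^\top S_jb.$$

Their efficiency on that side is thus $\mathrm{eff}_j=\mathcal V_j/\{c_0g_j(a)\}$.

In what follows, variances, covariances and correlations $\rho$ refer to $\Sigma_j$. We write $\gamma=\sigma_{YD}/\sigma_D^2$ for the least squares slope of $Y$ on $D$ on that side of the cut-off.

**Theorem 2.** *Fix a side $j$. In (ii)–(iv), let $\mathcal K_j$ be the rectangle.*

*(i) Shared weights are efficient, $\mathrm{eff}_j=1$, if and only if $\|a\|_j\,\Sigma_ja/(a^\top\Sigma_ja)\in\mathcal K_j$. For the rectangle this condition reads*

$$\frac{\operatorname{Cov}(Y,U)}{\operatorname{Var}(U)}=\frac{M_Y}{M_Y+|t|M_D}\quad\text{if }t\neq0,\qquad\qquad\frac{|\sigma_{YD}|}{\sigma_Y^2}\le\frac{M_D}{M_Y}\quad\text{if }t=0.\tag{5}$$

*(ii) As $M_D/M_Y\to0$, $\mathrm{eff}_j\to1-\rho_{UD}^2$. Moreover,*

$$\inf_{M_Y,M_D>0}\mathrm{eff}_j=\begin{cases}1-\max(\rho_{UD}^2,\rho_{UY}^2)&\text{if }t\ne0,\\[2pt] 1-\rho_{YD}^2&\text{if }t=0.\end{cases}$$

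*(iii) Fix $t$ and a scalar kernel $k$. The family $\{(k_{\theta_1},-tk_{\theta_2})^\top:\theta_1,\theta_2>0\}$ gives the outcome and the treatment separate bandwidths. The infimum of its efficiency over $\Sigma_j$, $M_Y$ and $M_D$ is zero.*

*(iv) Suppose $0<t/\gamma<1$. Start from triangular LLR with any common bandwidth, and multiply the bandwidth for the treatment by $(t/\gamma)^{1/3}$. Both $B_j$ and $V_j$ strictly decrease, whatever $M_Y$ and $M_D$ are.*

For $t\ne0$, condition (5) requires the outcome's share of the variance to equal its share of the worst-case bias. Nothing in the design forces this equality.

Part (ii) identifies one source of the loss. When the first stage is much smoother than the outcome, $m_D$ can be learned from a wide window. The residual $D-m_D(X)$ then serves as a control variate, and shared weights waste a fraction of the sample equal to the squared endogeneity correlation.

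Part (iv) applies when least squares overstates the effect. In that case a smaller bandwidth for the treatment lowers the variance as well as the worst-case bias.

Part (iii) shows that the four conditional means are the wrong objects to smooth separately. The next theorem gives suitable ones.

**Theorem 3.** *Fix a side $j$ and a basis $b_1,b_2$ with $b_1^\top\Sigma_jb_2=0$. Write $a=a_1+a_2$, with $a_l$ a multiple of $b_l$, and put*

$$G_j=\{g_j(a_1)^{2/3}+g_j(a_2)^{2/3}\}^{3/2}.$$

*Let $\lambda$ be the smallest constant such that $\|y_1b_1\|_j+\|y_2b_2\|_j\le\lambda\|y_1b_1+y_2b_2\|_j$ for all real $y_1,y_2$.*

*(i) We have $c_0G_j/\sqrt\lambda\le\mathcal V_j\le c_0G_j$. For suitable $\theta_1,\theta_2$, the kernel $a_1k^T_{\theta_1}+a_2k^T_{\theta_2}$ has index at most $c_TG_j$.*

*(ii) For every $\mathcal K_j$ and $\Sigma_j$, some such basis has $\lambda\le2$.*

*(iii) For the rectangle, the basis $b_1=(1,-\gamma)^\top$, $b_2=(0,1)^\top$ has $\lambda\le1+2|\gamma|M_D/M_Y$.*

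*Consequently, triangular LLR of $a_1^\top Z$ and $a_2^\top Z$ on each side, with the basis of (ii) and four bandwidths in all, has efficiency above $0.705$. Its value of (3) is below $1.15\,\delta^*$.*

In (iii) one regresses $Y-\gamma D$ and $(\gamma-t)D$ on $X$ with different bandwidths and adds the intercepts. If $\sigma_{YD}=0$, then $\lambda=1$ and the bound has the closed form $\mathcal V_j=c_0G_j$. We do not claim that the constant $1.15$ is sharp.[^1]

[^1]: As a function of $a$, $\mathcal V^{2/5}$ is a norm, of the kind used in the real interpolation method of Lions and Peetre (1964). The corresponding expression for shared weights need not satisfy the triangle inequality, which is why splitting $a$ can help.

### 2.3 Feasible Automatic Choice of Weights

Set aside the first $n_0$ observations, where $n_0/n\to0$ and $n_0h\to\infty$. Let $\hat\Sigma_j$ be the sample covariance matrix of $Z$ among those with $0<jX_i\le h$. Let $I_j$ index the remaining observations with $0<jX_i\le h\log n$, and put

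$$\hat s^2=\sum_j\sum_{i\in I_j}\omega_i^\top\hat\Sigma_j\omega_i.$$

Choose the weights by the convex program

$$\text{minimize}\quad 2B_n+z\hat s\qquad\text{subject to (1) and }\max_i|\omega_i|\le n^{-1/2}.\tag{6}$$

Reject when $\hat L>B_n+z_\alpha\hat s$. Do not reject if (6) is infeasible or some $\hat\Sigma_j$ is undefined or singular.

The *four-bandwidth version* restricts (6) further. On each side, $\omega_i$ must be $a_{1j}$ times one set of triangular LLR weights plus $a_{2j}$ times another. The split $a_{1j}+a_{2j}=a$ and the two bandwidths are free. In either version it is enough to make a measurable choice within $1/n$ of the infimum.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let the hypothesized value be $t_n\to t\in\mathbb R$, and put $a_n=(1,-t_n)^\top$.*

*(i) If $a_n^\top J\le0$, the rejection probability of either version has upper limit at most $\alpha$.*

*(ii) If $\liminf n^{2/5}a_n^\top J>\delta^*$, the power of the test based on (6) has lower limit at least $1-\beta$.*

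*(iii) If $\liminf n^{2/5}a_n^\top J>1.15\,\delta^*$, the same holds for the four-bandwidth version.*

By Theorems 1 and 4, $\delta^*n^{-2/5}$ is the exact detection threshold for $J_D(\tau-t)$.

Collecting the values of $t$ with $|\hat L|\le B_n+z_{\alpha/2}\hat s$ gives a two-sided confidence set. The proof of (i) shows that its asymptotic coverage is at least $1-\alpha$ along regular sequences with $\tau$ bounded, however weak the first stage. Exact optimality is claimed only for one-sided tests.

## 3 Numerical Illustration

Table 1 reports the efficiency of the best shared weights for the rectangle, with the same parameters on both sides. The entries are computed from Theorems 2 and 3, not by simulation.

In Design 1, $\sigma_{YD}=0$. With $r=|t|M_D/M_Y$ and $v=|t|\sigma_D/\sigma_Y$, the efficiency is exactly

$$\frac{(1+r^{1/3}v^{4/3})^{3/2}}{(1+r)^{1/2}(1+v^2)}.$$

In Design 2, $t=0$, so the null hypothesis is that the outcome does not jump. Put $\rho=|\rho_{YD}|$ and $q=(M_D/\sigma_D)/(M_Y/\sigma_Y)$. The efficiency lies between $E/\sqrt{1+2\rho q}$ and $E$, where

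$$E=\{(1+\rho q)^{1/3}(1-\rho^2)^{2/3}+q^{1/3}\rho^{5/3}\}^{3/2}.$$

**Table 1: Efficiency of shared weights, as a ratio of sample sizes**

| Design 1 | $v=0.1$ | $v=0.5$ | $v=1$ |
|---|---|---|---|
| $r=1/4$ | 0.92 | 1.00 | 0.93 |
| $r=1$ | 0.75 | 0.93 | 1.00 |
| $r=4$ | 0.49 | 0.74 | 0.93 |

| Design 2 | $\rho=0.5$ | $\rho=0.7$ | $\rho=0.9$ |
|---|---|---|---|
| $q=0.1$ | 0.93–0.98 | 0.81–0.87 | 0.57–0.63 |
| $q=0.01$ | 0.84–0.85 | 0.65–0.67 | 0.36–0.37 |
| $q\to0$ | 0.75 | 0.51 | 0.19 |

The loss is small near the knife edge (5). It is substantial when the first stage contributes much of the bias but little of the noise. It is also substantial when the first stage is very smooth and selection is strong. Design 2 shows that the treatment indicator can be informative even for testing a zero effect, where the standard statistic ignores it.

---

# Supplemental Material

Section A gives the four bandwidths in closed form, and Section B contains the proofs.

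## A Explicit Expressions of the Four Bandwidths

Let $a=a_{1j}+a_{2j}$ be the split of Theorem 3 on side $j$, and drop any zero component. Put

$$B_{lj}=\frac{\|a_{lj}\|_j}{20},\qquad V_{lj}=\frac{24}{5}\,a_{lj}^\top S_ja_{lj},\qquad R=\sum_{l,j}B_{lj}^{1/3}V_{lj}^{2/3}.$$

Run triangular LLR of $a_{lj}^\top Z$ on side $j$ with bandwidth

$$h_{lj}=H\,(V_{lj}/B_{lj})^{1/3}.$$

To first order, the worst-case bias is at most $H^2R$ and the variance is $R/(nH)$. The resulting bound on the AMSE is minimized by $H=(4nR)^{-1/5}$. The bound on the detectable effect is minimized by $H=\{z^2/(64nR)\}^{1/5}$. The cube-root ratio of bandwidths is the one AI obtain for two sides with curvatures of opposite sign.

## B Proofs

The letter $C$ denotes a finite constant that may change from line to line.

**Proof of Lemma 1.** Put $u_i=|X_i|/h$. Let $\varphi$ be bounded and measurable with compact support. By Assumption 2(ii),

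$$\frac1{nhf_j}\sum_{i\in I_j}\varphi(u_i)\to_p\int_0^\infty\varphi,\tag{7}$$

because the mean converges and the variance is $O(1/(nh))$. This holds when $I_j$ contains all observations on side $j$, and also for the sets $I_j$ of Section 2.3.

Take

$$nhf_j\,\omega_i=w_j(u_i)+(p_0+p_1u_i)1\{u_i\le1\},\qquad p_0,p_1\in\mathbb R^2.$$

Then (1) is a linear system in $(p_0,p_1)$. By (7), its matrix tends to the invertible matrix with rows $(1,\frac12)$ and $(\frac12,\frac13)$, and its right side tends to zero. Hence $p_0,p_1\to_p0$, and these weights follow $w$. The same is true if $a$ in (1) is replaced by $a_n\to a$.

Triangular LLR weights at bandwidth $\theta h$ equal $(1-u_i/\theta)_+$ times an affine function of $u_i$. Its coefficients solve a similar system. By (7), these weights follow $k^T_\theta$ in the scalar sense.

Now take any weights that follow $w$. The variance limit follows from (7) and Assumption 2(ii), since $nh=n^{4/5}$.

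For the bias, the function $s\mapsto\sum_{i\in I_j}(u_i-s)_+\omega_i$ converges in probability to $W_j(s)$ at each $s$. It is Lipschitz with constant $\sum_i|\omega_i|=O_p(1)$, and it vanishes beyond a fixed point. The convergence is therefore uniform. A change of variables in (2) gives $B_n/h^2\to_pB$. ∎

**Proof of Lemma 2.** For $k^T$ we have $\int(u-s)_+k^T(u)\,du=-s(1-s)^3$ on $[0,1]$. Thus $B_0(k^T)=1/20$ and $V_0(k^T)=24/5$, which gives $c_T=1.07331\ldots$.

For the lower bound, define

$$\Delta(u)=\begin{cases}(4-u)^2/2-1&0\le u\le5,\\ -(6-u)^2/2&5\le u\le6,\\ 0&u\ge6.\end{cases}$$

This function is continuously differentiable, with $|\Delta''|\le1$, $\Delta(0)=7$ and $N=\int\Delta^2=1039/30$. For any scalar kernel $k$ and any $\theta>0$, Taylor's formula and the Cauchy–Schwarz inequality give

$$7\le\Big|\int k_\theta\Delta\Big|+B_0(k_\theta)\le\sqrt{NV_0(k)/\theta}+\theta^2B_0(k).$$

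The minimum of the right side over $\theta$ is $5(N^2B_0V_0^2/256)^{1/5}$. Hence

$$\sqrt{B_0}\,V_0\ge16(7/5)^{5/2}/N=1.07138\ldots.\qquad∎$$

We record an inequality used below. Let $\mu\in\mathcal K_j$ with $a^\top\mu\ne0$. For any $w_j$, the function $k=\mu^\top w_j/(a^\top\mu)$ is a scalar kernel. It satisfies

$$B_0(k)\le\frac{B_j}{|a^\top\mu|},\qquad V_0(k)\le\frac{\mu^\top S_j^{-1}\mu}{(a^\top\mu)^2}\,V_j,$$

by the definition of $\|\cdot\|_j$ and the Cauchy–Schwarz inequality. Therefore

$$\mathcal V_j\ge c_0\,\frac{|a^\top\mu|^{5/2}}{\mu^\top S_j^{-1}\mu}.\tag{8}$$

In particular, $\mathcal V>0$.

The next lemma constructs a least favorable direction. For a pair $\Delta=(\Delta_+,\Delta_-)$ of $\mathbb R^2$-valued functions, put

$$\ell(\Delta)=a^\top\{\Delta_+(0)-\Delta_-(0)\},\qquad |\Delta|_S^2=\sum_j\int\Delta_j^\top S_j^{-1}\Delta_j.$$

**Lemma 3.** *Let $\delta>0$ and $\bar d>d(\delta)$. There are $\kappa<1$ and a compactly supported pair $\Delta$ on $[0,\infty)$, with Lipschitz derivatives, such that*

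$$\ell(\Delta)=\delta,\qquad |\Delta|_S\le\bar d,\qquad \Delta_j''\in2\kappa\mathcal K_j\ \text{ almost everywhere}.$$

*Proof.* Choose $\delta_1>\delta$ with $d(\delta_1)\le\bar d$, and let $L\ge1$. Let $\mathcal C$ be the set of pairs on $[0,L]$ that have Lipschitz derivatives, $\Delta_j''\in2\mathcal K_j$ almost everywhere, and $\ell(\Delta)=\delta_1$.

On any unit interval, a member of $\mathcal C$ is within a fixed distance of an affine function in the $C^1$ norm. Hence

$$\sup\big(|\Delta_j|+|\Delta_j'|\big)\le C(1+|\Delta|_S),\tag{9}$$

with $C$ independent of $L$. By (9) and the Arzelà–Ascoli theorem, the nonempty convex set $\mathcal C$ is closed under $|\cdot|_S$. Let $\Delta^*$ be its element of smallest norm. Put $d_*=|\Delta^*|_S$, which is positive, and $\phi_j=S_j^{-1}\Delta_j^*$.

The linear functional $\Lambda(\Delta)=\sum_j\int_0^L\phi_j^\top\Delta_j$ has minimum $d_*^2$ on $\mathcal C$. Adding an affine pair with $\ell=0$ preserves $\mathcal C$, so $\Lambda$ vanishes on such pairs. Thus $\Lambda=\nu\ell$ on all affine pairs, for some real $\nu$. This means

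$$\int\phi_j=j\nu a,\qquad \int u\,\phi_j(u)\,du=0.$$

Put $F_j(s)=\int(u-s)_+\phi_j(u)\,du$. Taylor's formula gives

$$\Lambda(\Delta)=\nu\ell(\Delta)+\sum_j\int F_j^\top\Delta_j''.$$

Minimizing over $\mathcal C$ yields $d_*^2=\nu\delta_1-2\sum_j\int\|F_j\|_j$. It follows that $\nu>0$.

The pair $w_j=j\phi_j/\nu$, extended by zero, is a kernel with $\sqrt V=d_*/\nu$. By (3), with $d_*$ in place of $z$,

$$\delta_1=2B+d_*\sqrt V\ge\tfrac54(8d_*^4)^{1/5}\mathcal V^{2/5}.$$

Thus $d_*\le d(\delta_1)\le\bar d$ for every $L$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[\frac12,\infty)$. Put

$$\Delta_j(u)=(\delta/\delta_1)\,\chi(u/L)\,\Delta_j^*(u).$$

Then $\ell(\Delta)=\delta$ and $|\Delta|_S\le\bar d$. By (9), the terms of $\Delta_j''$ that involve derivatives of $\chi$ are $O(1/L)$. Since $\mathcal K_j$ is convex and contains a ball around zero,

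$$\Delta_j''\in2(\delta/\delta_1)(1+C/L)\,\mathcal K_j.$$

Taking $L$ large completes the proof. ∎

**Proof of Theorem 1.** Choose $\bar d>d(\delta)$ with $\Phi(\bar d-z_\alpha)\le\Phi(d(\delta)-z_\alpha)+\varepsilon$. Take $\Delta$ from Lemma 3, supported in $[0,L]$. Here $m$, $\Sigma$, $f$ and unlabelled expectations refer to $P$.

*Step 1: the mean functions.* Put $\nu_n=n^{2/5}a^\top J_n/\delta$, which tends to one. On side $j$, let

$$\Delta_n(x)=\nu_nh^2\Delta_j(|x|/h).$$

Its jump $J(\Delta_n)$ satisfies $a^\top J(\Delta_n)=a^\top J_n$.

On each side, let $\zeta_n$ solve $\zeta_n''=-m''\,1\{|x|\le Lh\}$, with value and slope zero at the cut-off. Then $\sup|\zeta_n|=O(h)$. Define

$$\eta_n^1=\zeta_n+\tfrac12\Delta_n+\big\{J_n-J(P)-\tfrac12J(\Delta_n)\big\}1\{x>0\},\qquad \eta_n^0=\eta_n^1-\Delta_n.$$

The function $m+\eta_n^1$ has jump $J_n$. The jump of $m+\eta_n^0$ is orthogonal to $a$.

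Both functions have second derivative $m''$ for $|x|>Lh$. For $|x|\le Lh$, their second derivatives are $\pm\frac12\nu_n\Delta_j''(|x|/h)\in\nu_n\kappa\mathcal K_j$. So both satisfy Assumption 1 for large $n$. Also $r_n=\max_{l=0,1}\sup|\eta_n^l|\to0$.

*Step 2: the distributions.* Let $e=Z-m(X)$ and $T_n=r_n^{-1/2}$. Define

$$\bar e=e\,1\{|e|\le T_n\}-E\big[e\,1\{|e|\le T_n\}\mid X\big],\qquad \Gamma_n(X)=E[e\bar e^\top\mid X].$$

The matrix $\Gamma_n$ is symmetric. By the fourth-moment bound, both $\Gamma_n$ and $E[\bar e\bar e^\top\mid X]$ converge to $\Sigma(X)$ uniformly.

Put $\psi_n=\Gamma_n^{-1}\bar e$. Then

$$|\psi_n|\le CT_n,\qquad E[\psi_n\mid X]=0,\qquad E[e\psi_n^\top\mid X]=I,$$

and $E[\psi_n\psi_n^\top\mid X]\to\Sigma(X)^{-1}$ uniformly. Define

$$dP_n^l=\{1+\eta_n^l(X)^\top\psi_n\}\,dP,\qquad l=0,1.$$

The factor in braces is $1+O(r_n^{1/2})$ uniformly, so these are probability measures for large $n$. Under each, $X$ has density $f$, $D$ is binary, and the conditional mean of $Z$ is $m+\eta_n^l$. Conditional fourth moments stay bounded, and conditional covariances converge to $\Sigma(x)$ uniformly. Both sequences are therefore regular, with the same $f_j$ and $\Sigma_j$ as $P$.

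*Step 3: the likelihood ratio.* For one observation, $dP_n^1/dP_n^0=1+\xi$, where

$$\xi=\frac{\Delta_n(X)^\top\psi_n}{1+\eta_n^0(X)^\top\psi_n}.$$

Under $P_n^0$, $\xi$ has mean zero, and $\sup|\xi|\to0$. Since $nh^5=1$,

$$nE_{P_n^0}\xi^2=\{1+o(1)\}\,n\int\Delta_n^\top\Sigma^{-1}\Delta_n\,f\;\to\;v^2,\qquad v=|\Delta|_S\in(0,\bar d\,].$$

Lindeberg's theorem gives $\sum_i\xi_i\to_dN(0,v^2)$ under $P_n^0$. Chebyshev's inequality gives $\sum_i\xi_i^2\to_pv^2$. The likelihood ratio $R_n=\prod_i(1+\xi_i)$ therefore converges in distribution to $\exp(vN-v^2/2)$, with $N$ standard normal.

For any test $\varphi_n$ and any $c>0$,

$$E_{P_n^1}\varphi_n\le c\,E_{P_n^0}\varphi_n+1-E_{P_n^0}\min(R_n,c).$$

Take $c=\exp(vz_\alpha-v^2/2)$. Then $E_{P_n^0}\min(R_n,c)\to c\alpha+\Phi(z_\alpha-v)$. Hence

$$\limsup E_{P_n^1}\varphi_n\le\Phi(v-z_\alpha)\le\Phi(\bar d-z_\alpha).\qquad∎$$

We prove Theorem 3 next because Theorem 2 uses it. In both proofs we drop the index $j$ from $S_j$, $g_j$, $\mathcal K_j$ and the norm.

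**Proof of Theorem 3.** (i) Write $a_l=\alpha_lb_l$. Any $w_j$ has the form $b_1\varphi_1+b_2\varphi_2$, with $\int\varphi_l=\alpha_l$ and $\int u\varphi_l(u)\,du=0$. Put

$$B^{(l)}=\|b_l\|\int_0^\infty\Big|\int(u-s)_+\varphi_l(u)\,du\Big|\,ds,\qquad V^{(l)}=b_l^\top Sb_l\int\varphi_l^2.$$

Orthogonality gives $V_j=V^{(1)}+V^{(2)}$. The definition of $\lambda$ and the triangle inequality give

$$\lambda^{-1}\big(B^{(1)}+B^{(2)}\big)\le B_j\le B^{(1)}+B^{(2)}.$$

If $\alpha_l\ne0$, then $\varphi_l/\alpha_l$ is a scalar kernel, so $\sqrt{B^{(l)}}\,V^{(l)}\ge c_0g(a_l)$. If $\alpha_l=0$, this inequality is trivial. By (4), $\sqrt{B_j}\,V_j\ge c_0G_j/\sqrt\lambda$.

Conversely, take any scalar kernel $k$ and put $\varphi_l=\alpha_lk_{\theta_l}$. Choose the $\theta_l$ to give equality in (4). Then

$$\sqrt{B_j}\,V_j\le\sqrt{B_0(k)}\,V_0(k)\,G_j.$$

Taking the infimum over $k$ proves the upper bound. Taking $k=k^T$ proves the last claim of (i).

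(ii) By the theorem of John (1948), a symmetric convex body $\mathcal K\subset\mathbb R^2$ satisfies $\mathcal E\subset\mathcal K\subset\sqrt2\,\mathcal E$ for some ellipse $\mathcal E$ centred at zero. Equivalently, for some positive definite $Q$,

$$|b|_Q\le\|b\|\le\sqrt2\,|b|_Q,\qquad |b|_Q^2=b^\top Qb.$$

Choose $b_1,b_2$ orthogonal for both $Q$ and $\Sigma_j$, by simultaneous diagonalization. For $b=y_1b_1+y_2b_2$,

$$\|y_1b_1\|+\|y_2b_2\|\le\sqrt2\,\big(|y_1b_1|_Q+|y_2b_2|_Q\big)\le2|b|_Q\le2\|b\|.$$

(iii) This basis is orthogonal for $\Sigma_j$, and $\|y_1b_1+y_2b_2\|=M_Y|y_1|+M_D|y_2-\gamma y_1|$. The claim follows from

$$(M_Y+|\gamma|M_D)|y_1|+M_D|y_2|\le(M_Y+2|\gamma|M_D)|y_1|+M_D|y_2-\gamma y_1|.$$

Finally, combine the sides by (4). By (i), (ii) and Lemma 2, the four-bandwidth efficiency is at least

$$\frac{c_0}{\sqrt2\,c_T}>\frac{1.0713}{\sqrt2\times1.0734}>0.7057.$$

Since $0.7057^{-2/5}<1.15$, the statement about (3) follows. ∎

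**Proof of Theorem 2.** (i) Put $\mu_0=\|a\|\,Sa/(a^\top Sa)$, the vector in the statement. It satisfies

$$a^\top\mu_0=\|a\|,\qquad \mu_0^\top S^{-1}\mu_0=\frac{\|a\|^2}{a^\top Sa}.$$

If $\mu_0\in\mathcal K$, then (8) gives $\mathcal V_j\ge c_0g(a)$. Hence $\mathrm{eff}_j=1$.

Suppose $\mu_0\notin\mathcal K$. By separation, some $y$ has $\mu_0^\top y>\|y\|$. Rescale $y$ so that $\mu_0^\top y=\|a\|$, and put $b=y-a$. Then

$$b^\top Sa=0,\qquad \|a+b\|=\|a\|-\eta\quad\text{for some }\eta>0.$$

Let $k$ be a scalar kernel, rescaled so that $V_0(k)=1$. Put $\Omega(s)=\int(u-s)_+k(u)\,du$. Then $\Omega(0)=0$ and

$$\Omega'(s)=-1+\int_0^sk\le-1+\sqrt s.$$

It follows that $\Omega\le-1/16$ on $[\frac18,\frac14]$, whatever $k$ is.

Fix a smooth nonzero function $\psi$ with $0\le\psi\le1/16$ and support in $(\frac18,\frac14)$. For $0<\epsilon\le1$, take $w_j=ak-\epsilon b\psi''$. This satisfies the moment conditions of a kernel, and $W_j=a\Omega-\epsilon b\psi$.

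On the support of $\psi$ we have $W_j=\Omega\,(a+pb)$, with $p=\epsilon\psi/|\Omega|\in[0,1]$. Convexity gives $\|a+pb\|\le\|a\|-p\eta$. Together with $b^\top Sa=0$, this yields

$$B_j\le\|a\|B_0(k)-\epsilon\eta\int\psi,\qquad V_j=a^\top Sa+\epsilon^2\,b^\top Sb\int(\psi'')^2.$$

Let $B_0(k)$ decrease to $c_0^2$. Then

$$\mathcal V_j\le\Big(\|a\|c_0^2-\epsilon\eta\int\psi\Big)^{1/2}\big(a^\top Sa+C\epsilon^2\big).$$

The right side is below $c_0g(a)$ for small $\epsilon$. Hence $\mathrm{eff}_j<1$.

Now let $\mathcal K$ be the rectangle. If $t\neq0$, the only $\mu\in\mathcal K$ with $a^\top\mu=\|a\|$ is $(M_Y,-\operatorname{sgn}(t)M_D)^\top$. Given $a^\top\mu_0=\|a\|$, the vector $\mu_0$ equals this point exactly when its first coordinate is $M_Y$. If $t=0$, then $\mu_0=M_Y(1,\sigma_{YD}/\sigma_Y^2)^\top$. This gives (5).

(ii) Apply (8) to $\mu=\mu_1+\mu_2$, where

$$\mu_1=(M_Y,0)^\top,\qquad \mu_2=(0,-\operatorname{sgn}(t)M_D)^\top,\qquad \operatorname{sgn}(0)=0.$$

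Since $a^\top\mu=\|a\|$,

$$\mathrm{eff}_j\ge A(\mu),\qquad A(\mu)=\frac{(a^\top\mu)^2}{(a^\top Sa)(\mu^\top S^{-1}\mu)}.$$

Direct calculation gives

$$A(\mu_1)=\frac{\det\Sigma_j}{\sigma_U^2\sigma_D^2}=1-\rho_{UD}^2,\qquad A(\mu_2)=\frac{t^2\det\Sigma_j}{\sigma_U^2\sigma_Y^2}=1-\rho_{UY}^2,$$

the second for $t\neq0$.

If $t=0$, then $\mu=\mu_1$. If $t\ne0$, both $a^\top\mu_l$ are positive. The triangle inequality for the norm $(\mu^\top S^{-1}\mu)^{1/2}$ then gives $A(\mu)\ge\min_lA(\mu_l)$. This proves the lower bounds on the infimum. Also $A(\mu)\to A(\mu_1)$ as $M_D/M_Y\to0$.

For the upper bounds, use Theorem 3(i) with $a_1=(1,-\gamma)^\top$ and $a_2=(0,\gamma-t)^\top$. As $M_D/M_Y\to0$,

$$\frac{g(a_2)}{g(a)}\to0,\qquad \frac{g(a_1)}{g(a)}\to\frac{\sigma_Y^2-\gamma^2\sigma_D^2}{\sigma_U^2}=1-\rho_{UD}^2.$$

Hence $\mathrm{eff}_j\to1-\rho_{UD}^2$.

For $t\neq0$, put $\gamma'=\sigma_{YD}/\sigma_Y^2$, and use the orthogonal split $a_1=t(\gamma',-1)^\top$, $a_2=(1-t\gamma',0)^\top$. As $M_Y/M_D\to0$, the same calculation gives $G_j/g(a)\to1-\rho_{UY}^2$.

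(iii) Fix $f_j$, $\sigma_D^2$, $M_Y$ and some $\gamma\notin\{0,t\}$. Put $\sigma^2=\sigma_Y^2-\gamma^2\sigma_D^2$. By scale invariance we may set $\theta_1=1$ and $\theta_2=\theta$. Then $B_j\ge M_YB_0(k)$, and

$$f_jV_j=\sigma^2\int k^2+\sigma_D^2\,Q(\theta),\qquad Q(\theta)=\int(\gamma k-tk_\theta)^2.$$

The function $Q$ is continuous. It is positive because $\gamma k-tk_\theta$ integrates to $\gamma-t\neq0$. It tends to $\gamma^2V_0(k)>0$ as $\theta\to\infty$. As $\theta\to0$ it diverges, unless $t=0$, in which case it is constant. Hence $\inf_\theta Q(\theta)>0$.

The index of the family is therefore bounded below by a positive constant that does not depend on $\sigma^2$ or $M_D$. On the other hand, part (ii) shows that

$$\mathcal V_j\to c_0M_Y^{1/2}\sigma^2/f_j\qquad\text{as }M_D\to0.$$

Letting $\sigma^2\to0$ proves the claim.

(iv) Normalize the bandwidth for the outcome to one, and let $\theta\le1$ be the bandwidth for the treatment. Then

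$$B_j=\frac{M_Y+|t|M_D\theta^2}{20},$$

which is strictly increasing in $\theta$.

Since $k^T(u)=6-18u+12u^2$ on $[0,1]$ and $\int u^2k^T(u)\,du=-1/10$, we have $\int k^Tk^T_\theta=6(1-\theta^2/5)$. Therefore

$$f_jV_j=\tfrac{24}5\sigma_Y^2-12\,t\gamma\sigma_D^2\Big(1-\frac{\theta^2}5\Big)+\tfrac{24}5\,\frac{t^2\sigma_D^2}{\theta}.$$

At $\theta=(t/\gamma)^{1/3}$, this falls short of its value at $\theta=1$ by

$$\tfrac{12}5\,t\gamma\sigma_D^2(1-\theta)^2(1+2\theta)>0.\qquad∎$$

**Proof of Theorem 4.**

*Step 1: the pilot estimates.* Assumption 2(i) bounds $m$ and Assumption 1 bounds $m''$. Hence $m'$ is bounded on each side, uniformly in $n$.

The number of pilot observations with $0<jX_i\le h$ diverges in probability. Given the $X_i$, these observations are independent. Their means are within $O(h)$ of the boundary value, their covariances are within $o(1)$ of $\Sigma_j$, and their fourth moments are bounded. Chebyshev's inequality gives $\hat\Sigma_j\to_p\Sigma_j$.

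*Step 2: the value of the program.* Fix a kernel $w$. The weights built in the proof of Lemma 1, with $a_n$ in (1), are $O_p(n^{-4/5})$ uniformly. They are feasible for (6) with probability tending to one. By Lemma 1 and Step 1, the chosen weights satisfy

$$n^{2/5}(2B_n+z\hat s)\le2B(w)+z\sqrt{V(w)}+o_p(1).\tag{10}$$

By (3), the constant on the right can be made arbitrarily close to $\delta^*$.

For the four-bandwidth version, use the LLR weights of Theorem 3, rescaled to minimize (3), with $a_n-a$ added to the first component on each side. They follow the kernel of Theorem 3. So (10) holds with a constant below $1.15\,\delta^*$.

*Step 3: asymptotic normality.* Condition on the pilot sample and on all the $X_i$. The chosen weights are then fixed.

We have $|I_+|=O_p(n^{4/5}\log n)$. By (1) and the Cauchy–Schwarz inequality, $\sum_i|\omega_i|^2\ge|a_n|^2/|I_+|\ge1/|I_+|$. Therefore

$$\frac{\max_i|\omega_i|^2}{\sum_i|\omega_i|^2}\le\frac{|I_+|}{n}\to_p0.$$

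On $I_j$, the matrices $\Sigma(X_i)$ converge uniformly to the positive definite limit $\Sigma_j$. By Step 1, the conditional variance of $\hat L$ is $\hat s^2\{1+o_p(1)\}$. Conditional third moments are bounded, so the Berry–Esseen inequality gives

$$N_n=\hat s^{-1}\sum_jj\sum_{i\in I_j}\omega_i^\top\{Z_i-m(X_i)\}\to_dN(0,1).$$

Moreover, by (2),

$$\hat L=a_n^\top J+\hat sN_n+\text{bias},\qquad|\text{bias}|\le B_n.\tag{11}$$

*Step 4: size and power.* If $a_n^\top J\le0$, then by (11) rejection implies $N_n>z_\alpha$. This proves (i).

Under the hypothesis of (ii) or (iii), (10) gives $a_n^\top J\ge2B_n+z\hat s$ with probability tending to one. On that event, (11) gives

$$\hat L-B_n\ge\hat s\,(z+N_n).$$

The test therefore rejects whenever $N_n>-z_\beta$. The probability of this tends to $1-\beta$. ∎
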